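# Binary Coded Computing over the Reals: Sharp Asymptotics of the Gap to MDS Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear job is split into $k$ tasks and encoded for $n$ servers whose run times are shifted exponentials with parameter $\mu$. Jamali, Soleymani, and Mahdavifar showed that the normalized average execution time of binary random linear codes is within $O(\log n/n)$ of that of maximum distance separable (MDS) codes. We study this gap under optimal decoding over the reals, as $k/n\to R\in(0,1)$.

Suppose that each task enters at most $d$ encoded tasks on average, where $d/n\to\delta\in(0,1/2)$. We prove that the smallest gap of any real linear code is
$$(1+o(1))\,\frac{n}{\mu d}\binom{n-k}{d}\Big/\binom nd ,$$
and that a random 0/1 generator matrix with rows of weight $d$ attains it with high probability. In particular, for $R>1/2$ and large $n$, some 0/1 matrices have zero gap and no more nonzero entries than any real MDS generator matrix. For the original dense ensemble, we show that with high probability the gap is zero when $R>1/2$, and is exponentially small, with the best exponent of any binary code, when $R<1/2$.

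## I. Introduction

A distributed computation can be protected against slow servers by giving the servers linear combinations of its tasks [2]. MDS codes minimize the waiting time, since any $k$ of the $n$ results suffice. Generator matrices of zeros and ones have a different advantage: they encode real data by additions alone, and the number of additions is governed by the number of ones. It is natural to ask how much time is lost by using a matrix that is binary, sparse, or both.

Jamali, Soleymani, and Mahdavifar [1, Theorem 7 and Corollary 8] placed the normalized gap between binary random linear codes and MDS codes between $c_1/n$ and $c_2\log n/n$. They left open the problem of finding optimal codes. Their analysis computes ranks over $\mathbb F_2$, although the computation is over $\mathbb R$, where the rank can be larger. The journal version [3] uses real ranks of sign matrices and obtains the same upper bound. Polar codes are analyzed in [4], sparse codes for matrix multiplication in [5], and sparsest MDS generator matrices over large fields in [6].

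Random matrix theory already gives more than these bounds. Tikhomirov [7] proved that a uniform $k\times k$ binary matrix is singular with probability $2^{-k+o(k)}$; see [8], [9] for sharper asymptotics. This yields a gap of at most $2^{-k+o(k)}$ for dense codes. A union bound over all minors, as in work on integer sparse recovery [10], [11], then gives zero gap at rates above $0.773$. Estimates of the total singularity probability cannot go further, because a zero column already has probability $2^{-k}$.

In this paper, we first give a lower bound on the gap of every real code of a given density (see Theorem 1). We then bound the probability that a binary matrix is singular without a sparse cause (see Theorem 7). With this estimate, we show that binary codes meet the lower bound up to a factor $1+o(1)$, at every fixed rate and every fixed density in $(0,1/2)$ (see Theorem 9). This gives sparsest possible MDS generator matrices with 0/1 entries at rates above $1/2$ (see Corollary 10). Finally, we determine the exponent of the gap for the ensemble of [1] at rates below $1/2$, and show that the gap vanishes at rates above $1/2$ (see Theorem 11).

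Several ideas in the proofs are borrowed. Lemma 3 adapts the descendant-sequence argument of [7, Section 4], and Lemmas 4 and 5 follow the "inversion of randomness" strategy of that paper. Restricting to rows of typical weight comes from Jain, Sah, and Sawhney [8]. Classifying a vector by the distance of its multiples from $\mathbb Z^k$ goes back to Rudelson and Vershynin [12]. Divisors of a determinant are used as a short list of candidate moduli by Nguyen and Wood [13].

## II. System Model

We use the model of [1]. The run times of the $n$ servers are independent, each equal to $1/k$ plus an exponential variable of rate $\mu k$. Server $j$ computes the combination of tasks given by column $j$ of a real $k\times n$ matrix $G$. Write $G_S$ for the submatrix with columns in $S$. The job ends as soon as the set $S$ of finished servers satisfies $\operatorname{rank}_{\mathbb R}G_S=k$.

Let $f_j$ be the fraction of $j$-sets $S$ with $\operatorname{rank}G_S<k$. For $G$ of rank $k$, [1, Theorem 2] expresses the normalized gap as
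$$\Delta(G)\triangleq n\big(T_{\rm avg}(G)-T_{\rm avg}^{\rm MDS}\big)=\frac{n}{\mu k}\sum_{j=k}^{n-1}\frac{f_j}{n-j}.\tag{1}$$
If $G$ has smaller rank, then $\Delta(G)=\infty$. Since $f_j$ is nonincreasing, a matrix of rank $k$ satisfies
$$\frac{f_k}{\mu k}\le\Delta(G)\le\frac{n^2f_k}{\mu k}.\tag{2}$$

Throughout, $\mu$ is fixed, $k/n\to R\in(0,1)$, and $n$ is large. Logarithms are binary, and $h$ is the binary entropy function. "With high probability" means with probability tending to one.

A random $k$-set misses a given set of $w$ servers with probability
$$\beta(w)\triangleq\binom{n-w}{k}\Big/\binom nk=\binom{n-k}{w}\Big/\binom nw .$$
This function is convex on $\{0,\dots,n\}$, and
$$\beta(w+1)\le(1-k/n)\,\beta(w).\tag{3}$$
If $w/n\to\delta>0$ and $R+\delta<1$, then $\beta(w)=2^{-nE(R,\delta)+o(n)}$, where
$$E(R,\delta)\triangleq h(R)-(1-\delta)\,h\Big(\frac R{1-\delta}\Big)=\int_0^R\log\frac{1-z}{1-\delta-z}\,dz .$$
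The exponent is convex in $R$, vanishes at $R=0$, and equals $h(\delta)$ at $R=1-\delta$. Hence
$$E(R,\delta)\le\frac{R\,h(\delta)}{1-\delta}.\tag{4}$$

## III. Fundamental Limits

The first bound allows arbitrary real entries.

**Theorem 1 (Converse for a Given Density).** *Let $d$ be an integer with $d/n\to\delta\in(0,1)$. Uniformly over real $k\times n$ matrices $G$ with at most $dk$ nonzero entries,*
$$\Delta(G)\ge(1-o(1))\frac{n\,\beta(d)}{\mu d}.$$

*Proof.* Write $\beta=\beta(d)$. We may assume that $\beta>0$ and that $G$ has rank $k$. By (2), we may also assume $f_k\le n^2\beta$. Let $A_i$ be the support of row $i$. Since $f_k\ge\beta(|A_i|)$, (3) gives $|A_i|\ge d/2$.

Let $S$ be the set of the first $k$ servers to finish. Let $\tau$ be the number of rows that vanish on $S$, and let $U$ be the union of their supports. An MDS code stops at this moment, whereas $G$ needs at least $\tau$ more results from $U$. By memorylessness,
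$$\Delta(G)\ge\frac n{\mu k}\,\mathbb E\Big[\frac{\tau}{|U|};\ \tau\ge1\Big].\tag{5}$$
Convexity gives $\mathbb E\tau=\sum_i\beta(|A_i|)\ge k\beta$. We show that outcomes with large $\tau$ or large $U$ contribute little to this mean.

Suppose that $\tau\ge6$, and let $i$ be the first row vanishing on $S$. Replace five elements of $S$ by five elements of $A_i$. The resulting set $S'$ has rank at most $k-1$. Given $S'$ and $i$, the added elements are $S'\cap A_i$, and there are at most $\binom n5$ choices for the removed ones. Double counting gives
$$\Pr(\tau\ge6)\binom k5\binom{\lceil d/2\rceil}5\le k\binom n5f_k .$$
Thus $\Pr(\tau\ge6)=O(\beta/n^2)$ and $\mathbb E[\tau;\tau\ge6]=o(k\beta)$.

Next, (3) and a union bound over sets of at most five rows give
$$\mathbb E\big[\tau;\ \tau\le5,\ |U|>d+\sqrt n\big]\le5k^5(1-k/n)^{\sqrt n}\beta=o(k\beta).$$
The expectation in (5) is therefore at least $(1-o(1))k\beta/(d+\sqrt n)$. ∎

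For binary matrices, Plotkin's averaging argument gives a bound that does not depend on the density.

**Proposition 2 (Converse for Binary Codes).** *If $R<1/2$, every 0/1 matrix $G$ satisfies $\Delta(G)\ge2^{-nE(R,1/2)-o(n)}$.*

*Proof.* Each column separates at most $k^2/4$ pairs of rows. Some two rows therefore differ in at most $nk/(2k-2)=n/2+O(1)$ positions. If $S$ misses these positions, then $G_S$ is singular. Now apply (2). ∎

## IV. Singularity of Random Binary Matrices

In this section $p=p(k)\le1/2$ converges to a positive limit, and $H\triangleq h(p)k$. Fix $\eta\in(0,1/20)$. Constants may depend on $\eta$ and on the limit of $p$. An event is *negligible* if, for every fixed $C$, its probability is at most $2^{-Ck}$ for large $k$.

For a real number $s$, let $\|s\|$ be its distance to $\mathbb Z$. Vector norms are written $|\cdot|_2$ and $|\cdot|_\infty$, and $|v|$ is the weight of a 0/1 vector. An integer vector is *primitive* if its entries have greatest common divisor one. We use the volume bound that a ball of radius $D\sqrt m$ in $\mathbb R^m$ contains at most $(C(1+D))^m$ integer points.

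The letter $v$ denotes a vector of independent Bernoulli$(p)$ entries. Partition $[k]$ into $L$ blocks $P_1,\dots,P_L$ of nearly equal size, where $L$ is a large constant chosen in Lemma 4. A vector in $\{0,1\}^k$ is *typical* if it has at least $(p-1/L)|P_i|$ ones in every block $P_i$. By Hoeffding's inequality, $v$ is atypical with probability at most $e^{-ck}$.

### A. Sums with Random Coefficients

**Lemma 3.** *For each $\sigma>0$ there is $\varepsilon>0$ with the following property. Let $\Psi:\mathbb Z_N\to[0,\infty)$ have mean at most $\lambda/K$, where $\lambda>0$ and $K\ge1/\varepsilon$. Suppose that*
$$p^s(1-p)^{m-s}\max\Psi\le\lambda2^{-\sigma m}.$$
*Then, for $x$ uniform in $\mathbb Z_N^m$,*
$$\Pr_x\Big(\max_a\mathbb E_v\big[\Psi(a-x\cdot v);\,|v|=s\big]>\lambda\Big)\le N4^m(\varepsilon K)^{-\varepsilon m}.$$

*Proof.* Choose $\varepsilon$ with $(1-\varepsilon)p^{\varepsilon}\ge2^{-\sigma}$. Put $\Psi_{0,0}=\Psi$ and $\Psi_{0,u}=0$ for $u\neq0$, and define
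$$\Psi_{j,u}(a)=(1-p)\Psi_{j-1,u}(a)+p\,\Psi_{j-1,u-1}(a-x_j).$$
The expectation in the statement is $\Psi_{m,s}(a)$. Each $\Psi_{j,u}$ depends only on $x_1,\dots,x_j$ and has mean at most $\lambda/K$.

Suppose that $\Psi_{m,s}(a_m)>\lambda$. Follow the recursion backwards, always moving to the larger of the two function values. This gives points $a_m,\dots,a_0$ and bits $b_j$ with $a_j=a_{j-1}+b_jx_j$. All values on this path exceed $\lambda$, so it ends in $\Psi_{0,0}$ and has $\sum_jb_j=s$.

Call a step *tied* if the value not chosen is at least $\varepsilon\lambda$. Let $\omega_j\in\{p,1-p\}$ be the coefficient of the chosen value. An untied step multiplies the current value by at least $(1-\varepsilon)/\omega_j$. A tied step multiplies it by at least $1\ge p/\omega_j$. If at most $\varepsilon m$ steps were tied, we would get
$$\max\Psi>\frac{\lambda(1-\varepsilon)^mp^{\varepsilon m}}{p^s(1-p)^{m-s}},$$
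contrary to the hypothesis.

There are at most $N4^m$ choices of $a_0$, the bits, and the set of tied steps. Fix one. Given $x_1,\dots,x_{j-1}$, the value not chosen at step $j$ is a known function evaluated at the uniform point $a_{j-1}\pm x_j$. By Markov's inequality, it is at least $\varepsilon\lambda$ with probability at most $1/(\varepsilon K)$. Multiplying over the tied steps proves the lemma. ∎

Let $\gamma\in\{0.1,\,0.52\}$, and let $Y$ consist of the last $r=\lceil k^{1.03-\gamma}\rceil$ coordinates. Given a function $F$ on $\mathbb Z_N$, call $x\in\mathbb Z_N^k$ *$\gamma$-diffuse for $F$* if
$$\sum_{j\notin Y}\|\xi x_j/N\|^2\ge k^\gamma\quad\text{for every }\xi\ne0\text{ with }\widehat F(\xi)\ne0 .$$

**Lemma 4.** *Let $N\le2^{(1-\eta)H}$, and let $F:\mathbb Z_N\to[0,\infty)$ have mean one. The fraction of $x\in\mathbb Z_N^k$ that are $\gamma$-diffuse for $F$ and satisfy*
$$\max_a\mathbb E\big[F(a-x\cdot v);\ v\text{ typical}\big]>3/2\tag{6}$$
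*is at most $\exp(-ck^{1.01})$.*

*Proof.* Let $x$ be uniform. Put $K=\exp(k^{\gamma-0.02})$ and $J_i=P_i\setminus Y$. Let $\nu_i$ be the law of $x_{J_i}\cdot v_{J_i}$ restricted to the event $|v_{J_i}|\ge(p-2/L)|J_i|$, without renormalization. Every typical $v$ satisfies these restrictions, and each restriction removes mass at most $e^{-ck}$. Let $\Phi=F*\nu_1*\dots*\nu_L$, and let $\Phi_i$ be the same convolution with $\nu_i$ omitted.

The function $\Phi_i$ involves $m=(1-1/L-o(1))k$ coordinates, of total weight $s\ge(p-2/L)m$. For such $s$, and for $L$ large enough,
$$p^s(1-p)^{m-s}\le2^{-h(p)m}p^{-2m/L}\le2^{-(1-\eta/2)H}.$$
Also $\max F\le N$. Apply Lemma 3 with $\lambda=K$ and sum over $s$. Except with probability $\exp(-ck^{1.01})$, every $\Phi_i$, and hence also $\Phi$, is bounded by $(k+1)K$.

Fix the coordinates of $x$ outside $Y$ so that these bounds hold and $x$ is diffuse. For each nonzero $\xi$ in the spectrum of $F$, some block has $\sum_{j\in J_i}\|\xi x_j/N\|^2\ge k^\gamma/L$. Since
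$$|1-p+pe^{2\pi\mathrm iu}|^2\le\exp(-8p\|u\|^2),$$
convolution with $\nu_i$ multiplies this frequency by at most $\exp(-ck^\gamma)$ in modulus. By Parseval's identity, the variance of $\Phi$ on $\mathbb Z_N$ is at most
$$L(k+1)^2K^2\exp(-2ck^\gamma)\le K^{-4}.$$
The mean of $\Phi$ is at most one. Hence $\Psi=\max(\Phi-1,0)$ has mean at most $K^{-2}$ and maximum at most $(k+1)K$.

Now apply Lemma 3 to $\Psi$ and the coordinates in $Y$, with $\lambda=1/(2k+2)$. Its hypothesis holds for every $s$, because $p^s(1-p)^{r-s}\le(1-p)^r$ and $\log K=o(r)$. The total failure probability is at most $\exp(-ck^{1.01})$, because $r\ln K\ge k^{1.01}$. When there is no failure, the left side of (6) is at most $1+(r+1)\lambda\le3/2$. ∎

### B. Anticoncentration for All Moduli

We first describe the sparse causes of singularity. A *test vector*, of length $k$ or $n$, is a rational vector $\alpha$ such that:

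- it has at most $k^{0.95}$ nonzero entries;
- its entries have a common denominator at most $k^5$;
- $1/(2k)<|\alpha|_\infty\le1/2$.

There are $2^{o(k)}$ test vectors. A 0/1 vector $u$ *detects* $\alpha$ if $\|\alpha\cdot u\|>k^{-3}$. A $k\times k$ binary matrix $M$ is *spread* if every test vector of length $k$ is detected by some row and by some column.

Fix a set $\mathcal P$ of forty primes in $[k^{0.1},2k^{0.1}]$. If $M$ is spread and $\ell\in\mathcal P$, then
$$Mw\equiv0,\ w\not\equiv0\pmod\ell\ \Longrightarrow\ \#\{j:\ell\nmid w_j\}>k^{0.95}.\tag{7}$$
Otherwise $w/\ell$, reduced modulo one, would be a test vector that no row detects.

For $\theta\in\mathbb Q^k$, let $\operatorname{ord}\theta$ be its order modulo $\mathbb Z^k$. Put
$$\rho(\theta)\triangleq\max_a\Pr(\theta\cdot v\equiv a\bmod1,\ v\text{ typical}),$$
$$\Lambda\triangleq\lfloor2^{(1-2\eta)H}\rfloor,\qquad t\triangleq\lceil\sqrt{\log k}\,\rceil .$$

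**Lemma 5.** *Let $M$ be a $k\times k$ matrix of independent Bernoulli$(p)$ entries. Outside a negligible event, the following hold.*

*(a) At most $t$ rows are atypical, and $M-p\mathbf1\mathbf1^{\mathsf T}$ has operator norm at most $k^{0.51}$.*

*(b) If $M$ is spread, every $\theta\in\mathbb Q^k$ with $M\theta\in\mathbb Z^k$ satisfies $\rho(\theta)\le4/\min(\operatorname{ord}\theta,\Lambda)$.*

*Proof.* More than $t$ rows are atypical with probability at most $2^ke^{-ctk}$. The operator norm exceeds $C(\sqrt k+u)$ with probability at most $2e^{-u^2}$ [14, Theorem 4.4.5]. This proves (a), which we assume from now on. In the union bounds below, we discard $t$ rows, in one of at most $k^t$ ways, so that all remaining rows are typical.

Call a vector *short* if its Euclidean distance to $\mathbb Z^k$ is at most $2k^{0.26}$. Let $M\theta\in\mathbb Z^k$, and put $B_0=\min(\operatorname{ord}\theta,\Lambda)$.

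*Case 1: no vector $\xi\theta$ with $0<\xi<B_0$ is short.* Consider the Fejér kernel
$$F_B(u)=\frac{\sin^2\pi Bu}{B\sin^2\pi u}.$$
It has mean one and frequencies $|\xi|<B$. It also satisfies
$$F_{2B}\le2F_B,\qquad F_B(u)\ge\frac{4B}{\pi^2}\ \text{ for }\|u\|\le\frac1{2B},\qquad|F_B'(u)|\le\frac{CB^2}{1+B^2\|u\|^2}.$$
Let $\kappa_B=\sup_a\mathbb E[F_B(a-\theta\cdot v);\,v\text{ typical}]$. Since $F_B(0)=B$, we have $\rho(\theta)\le\kappa_B/B$. It suffices to show that $\kappa_B\le2$ for every power of two $B\le B_0$.

Suppose that $B$ is the first exception. Since $\kappa_1\le1$, we have $2<\kappa_B\le4$. Consequently, for every arc $I$ of length $1/B$,
$$\Pr(\theta\cdot v\bmod1\in I,\ v\text{ typical})\le10/B.\tag{8}$$
Put $N=k^2B$, round $N\theta$ to an integer vector $x$, and set $F(a)=F_B(a/N)$. The residue of $x$ modulo $N$ has three properties.

1. It is $0.52$-diffuse for $F$. Rounding and deleting $Y$ reduce each relevant distance by at most $1+\sqrt r=o(k^{0.26})$.
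2. It satisfies (6). Rounding $\theta$ and $a$ moves the argument of $F_B$ by at most $k/N$. Summing the derivative bound over arcs with (8), the expectation changes by $O(Bk/N)=O(1/k)$.
3. $\Pr(\|x\cdot v/N\|\le k/(2N),\ v\text{ typical})\le10/B$, again by (8).

Every row $u$ of $M$ satisfies $\|x\cdot u/N\|\le k/(2N)$. By Lemma 4, the probability that this happens for some $B$ and some residue with the three properties is at most
$$\sum_BN^ke^{-ck^{1.01}}k^t(10/B)^{k-t}\le k^{O(k)}e^{-ck^{1.01}},$$
which is negligible.

*Case 2: some $\xi\theta$ with $0<\xi<B_0$ is short.* This vector is not integral, and $\rho(\theta)\le\rho(\xi\theta)$. We may therefore assume that $\theta\notin\mathbb Z^k$ and $|\theta|_2\le2k^{0.26}$, and prove $\rho(\theta)\le1/\Lambda$.

Put $z=M\theta$, so that $|z|_\infty\le k$. Let $\mathcal Z$ be the set of integer vectors within distance $3k^{0.77}$ of $b\mathbf1$ for some integer $|b|\le k$. By (a), $z\in\mathcal Z$. Also $0\in\mathcal Z$ and $|\mathcal Z|\le k^{0.28k}$.

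We claim that there are $\ell\in\mathcal P$ and $w\in\mathbb Z^k$ such that:

- at least $k^{0.94}$ entries of $w$ are not divisible by $\ell$;
- $Mw$ is an integer multiple of a member of $\mathcal Z$;
- $\theta$ is congruent modulo $\mathbb Z^k$ to a nonzero real multiple $\theta'$ of $w$ with $|\theta'|_\infty\le k^5$.

Write $\theta=w^0/q$ in lowest terms. If $w^0$ has the first property for some $\ell\in\mathcal P$, take $w=w^0$. Otherwise, (7) and $Mw^0=qz$ show that $q$ is coprime to $Q=\prod_{\ell\in\mathcal P}\ell$. Note that $k^4\le Q\le k^5$.

Choose an integer vector $a\equiv q^{-1}w^0\pmod Q$ with $|a|_\infty\le Q/2$. It has at most $40k^{0.94}$ nonzero entries, and $Ma\equiv z\pmod Q$. Thus every entry of $Ma/Q$ is within $k^{-3}$ of an integer. Since $M$ is spread, $a/Q$ is not a test vector, and so $|a/Q|_\infty\le1/(2k)$. The integer vector $(z-Ma)/Q$ then has all entries smaller than one in modulus, so it vanishes. Hence $\theta'=\theta-a$ is a nonzero vector in $\ker M$. Its primitive integer multiple $w$ has the first property by (7). This proves the claim.

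For powers $N$ of $\ell$, put
$$\chi_N=N\max_b\Pr(w\cdot v\equiv b\bmod N,\ v\text{ typical}).$$
Call $N$ *good* if $\chi_N\le3/2$ and $w$ is $0.1$-diffuse for $F=N\mathbf1_{\{0\}}$. The modulus $1$ is good. Suppose that $N\le2^{(1-\eta)H}$ is the first power that is not good. Then $\chi_N\le\ell\chi_{N/\ell}\le2\ell$.

If $w$ is diffuse modulo $N$, its residue lies in the exceptional set of Lemma 4. If it is not, the minimality of $N$ shows that the offending frequency $\xi$ is a unit. Then
$$(k^{0.94}-r)/N^2\le\sum_{j\notin Y}\|\xi w_j/N\|^2<k^{0.1},$$
which forces $N>k^{0.4}$. By the volume bound, the fraction of residues that admit such a unit is at most
$$N\big(C(N^{-1}+k^{-0.45})\big)^{k-r}\le k^{-(0.4-o(1))k}.$$

In both situations, $w\bmod N$ lies in a set of at most $N^kk^{-(0.4-o(1))k}$ residues with $\chi_N\le2\ell$, and this set does not depend on $M$. There are at most $N|\mathcal Z|$ possibilities for $Mw\bmod N$. Since $N^{t+1}=k^{o(k)}$, the total probability is at most
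$$\sum_{\ell,N}N|\mathcal Z|\,N^kk^{-(0.4-o(1))k}\,k^t(2\ell/N)^{k-t}\le k^{(0.28+0.1-0.4+o(1))k}.$$
This is negligible.

Outside this event, all powers of $\ell$ up to $2^{(1-\eta)H}$ are good. So for every integer $b$,
$$\Pr(w\cdot v=b,\ v\text{ typical})\le2\ell\,2^{-(1-\eta)H}.$$
A value of $\theta'\cdot v$ modulo one leaves at most $2k^6+1$ possible values of $w\cdot v$. Therefore $\rho(\theta)\le1/\Lambda$. ∎

**Lemma 6.** *Let $M$ be as in Lemma 5. Outside a negligible event, if $M$ is spread, then every primitive $x\in\ker M$ has the following properties.*

*(a) $\Pr(x\cdot v=b,\ v\text{ typical})\le4/\Lambda$ for all $b$.*

*(b) More than $t$ entries of $x$ have modulus at least $\Lambda_1\triangleq2^{(1-3\eta)H}$.*

*(c) Every integer $m\ge\sqrt k$ divides at most $3\eta k$ entries of $x$.*

*Proof.* The vector $x/m$ has order $m$, so Lemma 5 gives $\rho(x/m)\le4/\min(m,\Lambda)$. Taking $m=\Lambda$ proves (a).

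If (b) failed, $x\cdot v$ would take at most $2^t(k\Lambda_1+1)=o(\Lambda)$ values. This contradicts (a), since $v$ is typical with probability $1-o(1)$.

For (c), first let $m\le\Lambda$. Take a union bound over residues $x$ modulo $m$ that have more than $3\eta k$ zero entries and satisfy $\rho(x/m)\le4/m$. The probability that $M$ annihilates one of them is at most
$$\sum_{\sqrt k\le m\le\Lambda}2^km^{(1-3\eta)k}k^t(4/m)^{k-t},$$
which is negligible.

Now let $m>\Lambda$, and suppose that $J=\{j:m\nmid x_j\}$ has size less than $(1-3\eta)k$. Fix a pattern on $J$ with $\lceil p|J\cap P_i|\rceil$ ones in each block. It has probability at least $p^L2^{-(1-3\eta)H}$. Given this pattern, $v$ is typical with probability $1-o(1)$, and $x\cdot v$ is fixed modulo $m$. Thus $\rho(x/m)>4/\Lambda$, a contradiction. ∎

### C. The Singularity Bound

Exposing one row of a singular matrix gains a factor of about $2^{-H}$. To gain a second such factor, we use that a large entry of the left kernel vector forces the remaining rows to be dependent modulo a large integer.

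The codes of Section V have dependent entries within a row, so we allow a wider class of matrices. A random $k\times k$ binary matrix is *admissible* if its rows are independent and, for some constant $C_0$:

1. the law of each row is at most $C_0$ times the law of $v$;
2. given the other entries of its row, of total weight $w$, an entry equals one with a probability within $C_0(1+|w-pk|)/k$ of $p$.

**Theorem 7.** *An admissible matrix $M$ is both spread and singular with probability at most $2^{-(2-o(1))H}$.*

*Proof.* The law of $M$ is at most $C_0^k$ times the Bernoulli law, so negligible events remain negligible. We may thus assume that $M$ is spread and that the conclusions of Lemmas 5 and 6 hold for $M$ and $M^{\mathsf T}$.

*Corank at least two.* By (7) for $M^{\mathsf T}$, no nonzero left kernel vector is supported on the atypical rows. The left kernel therefore projects injectively to the coordinates of the typical rows, and its projection to some two of them is onto. These two typical rows lie in the span of the other $k-2$.

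For each pair of rows, choose by a fixed rule a primitive vector $x$ orthogonal to the other rows. In the event under consideration, for some pair, $x$ satisfies Lemma 6(a) and both rows are typical and orthogonal to $x$. This has probability at most $k^2(4C_0/\Lambda)^2$.

*Corank one: choosing a row and a column.* Let $x$ and $y$ be primitive vectors with $Mx=0$ and $M^{\mathsf T}y=0$. By Lemma 6(b), some typical row $i$ has $|y_i|\ge\Lambda_1$. Let $q$ be the least divisor of $y_i$ that is at least $\Lambda_1$. Either $q$ is prime, or $q<\Lambda_1^2\le2^{2H}$.

We claim that some typical column $j$ satisfies
$$g\triangleq\gcd(x_j,q)\le2^{8\eta H}.\tag{9}$$
For prime $q$, this is immediate from Lemma 6(c). Otherwise, write $\log\gcd(x_j,q)$ as the sum of $\log\ell$ over all prime powers $\ell^a$ that divide both numbers. Prime powers below $\sqrt k$ contribute at most $\sqrt k\log k$. By Lemma 6(c), the others contribute at most $3\eta\log q\le6\eta H$ on average over $j$. The average is thus at most $7\eta H$. At least $k/8>t$ columns satisfy (9), which proves the claim.

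Since $g<q$, we have $x_j\ne0$. Let $A$ be $M$ without row $i$ and column $j$, and let $b$ be column $j$ without its $i$th entry. The adjugate of $M$ is a nonzero multiple of $xy^{\mathsf T}$, so $A$ is nonsingular.

*Corank one: a constraint on the column.* Let $y'$ be $y$ without its $i$th entry. Since $q\mid y_i$, the vector $y'/q$ has order $q$ in the group
$$\{\varphi\in\mathbb Q^{k-1}:A^{\mathsf T}\varphi\in\mathbb Z^{k-1}\}/\mathbb Z^{k-1}.$$
This group has $|\det A|$ elements, so $q$ divides $\det A$. Define
$$\Gamma(q,g)=\{g\varphi:\ A^{\mathsf T}\varphi\in\mathbb Z^{k-1},\ q\varphi\in\mathbb Z^{k-1}\}.$$
This set depends only on $A$, $q$, and $g$.

From $Mx=0$ we get $x_jb\in A\mathbb Z^{k-1}$. For $\varphi$ as in the definition, both $x_j\varphi\cdot b$ and $q\varphi\cdot b$ are therefore integers. Hence
$$\psi\cdot b\in\mathbb Z\quad\text{for all }\psi\in\Gamma(q,g).\tag{10}$$
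Extend $\rho$ to vectors of length $k-1$ by inserting a zero in position $i$. The vector $gy/q$ has order $q/g\ge2^{(1-11\eta)H}$, and its $i$th entry is an integer. By Lemma 5 for $M^{\mathsf T}$, the set $\Gamma(q,g)$ contains an element $\psi$, namely $gy'/q$, with
$$\rho(\psi)\le4\cdot2^{-(1-11\eta)H}.\tag{11}$$

Given $A$, there are only $2^{o(k)}$ candidates for $(q,g)$. Indeed, $1\le|\det A|\le k^k$, so the determinant has at most $k\log k$ prime divisors. A divisor of size at most $4^k$ has at most $(2k+1)^{\sqrt k}$ possible parts composed of primes up to $\sqrt k$. The determinant has at most $2k$ larger prime factors, counted with multiplicity, and such a divisor uses at most $4k/\log k$ of them. Both counts are $2^{o(k)}$.

*Corank one: the probability.* Fix $(i,j)$, and expose first $A$, then $b$, and then row $i$.

By Lemma 5(a), we need only consider $A$ whose row weights $w_l$ satisfy $\sum_l|w_l-pk|\le2k^{1.51}$. For such $A$, the second admissibility condition shows that the conditional law of $b$ is at most $\exp(O(k^{0.51}))$ times the Bernoulli law.

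For each candidate $(q,g)$, fix an element $\psi\in\Gamma(q,g)$ satisfying (11), if there is one. This choice depends only on $A$. By (10), we must have $\psi\cdot b\in\mathbb Z$ for one of these elements. Moreover, column $j$ is typical, so inserting a one into $b$ at position $i$ gives a typical vector. Under the Bernoulli law, these two conditions have joint probability at most $\rho(\psi)/p$. Summing over the candidates, the conditional probability of a suitable $b$ is at most $2^{-(1-11\eta)H+o(k)}$.

Finally, $A$ and $b$ determine $x$ up to sign. When $x$ satisfies Lemma 6(a), row $i$ is typical and orthogonal to $x$ with probability at most $4C_0/\Lambda$.

Summing over $(i,j)$ and adding the other cases gives $2^{-(2-13\eta)H+o(k)}$. Since $\eta$ is arbitrary, the theorem follows. ∎

## V. Binary Codes that Attain the Limits

We consider two ensembles. In the *constant-weight ensemble* $\mathcal W(n,k,d)$, the rows of $G$ are independent uniform 0/1 vectors of weight $d$. Here we set $p=d/n$ and assume $p\to\delta\in(0,1/2)$. In the *uniform ensemble*, the entries are independent fair bits, and we set $p=\delta=1/2$.

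**Lemma 8.** *In either ensemble, the following hold with high probability.*

*(a) Every test vector of length $n$ is detected by a row of $G$.*

*(b) The fraction of $k$-sets $S$ for which $G_S$ is spread and singular is at most $2^{-2Rh(\delta)n+o(n)}$. If $R\ge1-\delta$ and $R>1/2$, there is no such set.*

*Proof.* Fix a test vector and a row. Condition on the entries of the row on the support of the test vector, except at its largest coordinate. At least one value of the remaining bit leads to detection. Each value has conditional probability at least $\delta-o(1)$. Independence of the rows and a union bound prove (a).

For (b), we check that $G_S$ is admissible. This is clear in the uniform ensemble. In $\mathcal W(n,k,d)$, a row takes a given pattern of weight $w$ on $S$ with probability
$$p^w(1-p)^{k-w}\,\frac{\Pr(\mathrm{Bin}(n-k,p)=d-w)}{\Pr(\mathrm{Bin}(n,p)=d)}.$$
The ratio is bounded, by Stirling's formula. Given $k-1$ entries of total weight $w$, another entry equals one with probability
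$$\frac{d-w}{n-k+1}=p+\frac{p(k-1)-w}{n-k+1}.$$
Both conditions hold, so Theorem 7 and Markov's inequality give the stated fraction.

If $R\ge1-\delta$ and $R>1/2$, then $h(R)\le h(\delta)<2Rh(\delta)$. The fraction is then smaller than $1/\binom nk$, so it is zero. ∎

We can now prove the main result.

**Theorem 9 (Optimal Gap at a Given Density).** *Let $k/n\to R\in(0,1)$, and let $d$ be an integer with $d/n\to\delta\in(0,1/2)$. With high probability, a matrix $G$ drawn from $\mathcal W(n,k,d)$ satisfies*
$$\Delta(G)=(1+o(1))\,\frac{n}{\mu d}\binom{n-k}{d}\Big/\binom nd .\tag{12}$$
*The minimum of $\Delta$ over all real $k\times n$ matrices with at most $dk$ nonzero entries is given by the same expression. When $d>n-k$, both quantities are exactly zero.*

*Proof.* By Theorem 1, only the upper bound in (12) is needed. Write $\beta=\beta(d)$. Let $f^*$ be the fraction of $k$-sets $S$ for which $G_S$ is singular but has no zero row. We first show that, with high probability,
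$$f^*\le2^{-cn}\beta.\tag{13}$$

Let $\alpha$ be a test vector of length $k$, and call an entry *large* if its modulus exceeds $1/(4k^2)$. Suppose that $\alpha$ has exactly one large entry, in position $i$. That entry exceeds $1/(2k)$ in modulus, and the moduli of the others sum to at most $1/(4k)$. So every column with a one in row $i$ detects $\alpha$.

Suppose instead that $\alpha$ has at least two large entries. Take a Bernoulli$(p)$ column, and condition on all its bits except those at two large entries. Two patterns of these bits that differ in one place cannot both fail to detect $\alpha$. The column therefore detects $\alpha$ with probability at least $2p(1-p)$.

Fix $\delta'$ with $\delta<\delta'<2\delta(1-\delta)$, which is possible because $\delta<1/2$. Among $n$ independent Bernoulli columns, fewer than $\delta'n$ detect $\alpha$ with probability at most $e^{-cn}$. This event involves at most $k^{0.95}$ rows. Conditioning these rows to have weight $d$ multiplies its probability by at most $(n+1)^{k^{0.95}}=2^{o(n)}$. Thus, with high probability, every such $\alpha$ is detected by at least $\delta'n$ columns of $G$.

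Combine these facts with Lemma 8(a). If $G_S$ has no zero row and is not spread, then $S$ misses one of $2^{o(n)}$ sets of size at least $\delta'n$. By (3), the fraction of such $S$ is at most
$$2^{o(n)}(1-k/n)^{\delta'n-d}\beta\le2^{-cn}\beta .$$
It remains to count the sets for which $G_S$ is spread and singular. If $R\ge1-\delta$, there are none, by Lemma 8(b). If $R<1-\delta$, then (4) gives $E(R,\delta)<2Rh(\delta)$, so their fraction is exponentially smaller than $\beta$. This proves (13). In particular $f_k\le k\beta+f^*<1$, so $G$ has rank $k$.

Now let $j\ge k$, and put $\beta_j=\binom{n-d}j/\binom nj$. A rank-deficient $j$-set with no zero row contains a $k$-set with no zero row: choose one nonzero column for each row, and complete arbitrarily. This $k$-set is singular. Therefore
$$f_j\le k\beta_j+\binom jkf^* .$$
We use this bound for $j\le j_1\triangleq k+\lceil\log^2n\rceil$, where $\binom jk=2^{o(n)}$. For larger $j$ we use $f_j\le f_{j_1}$, together with $\beta_{j_1}\le(1-p)^{\log^2n}\beta$. By (13),
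$$\sum_{j=k}^{n-1}\frac{f_j}{n-j}\le k\sum_{j=k}^{n-1}\frac{\beta_j}{n-j}+o(1)\beta .$$
Finally,
$$\sum_{j=k}^{n-1}\frac{\beta_j}{n-j}=\sum_{i=1}^{n-k}\frac{\binom id}{i\binom nd}=\frac1{d\binom nd}\sum_{i=1}^{n-k}\binom{i-1}{d-1}=\frac\beta d .$$
Substitution into (1) proves (12). ∎

**Remark 1.** At densities in $(0,1/2)$, Theorem 9 shows that arbitrary real coefficients improve on zeros and ones by at most a factor $1+o(1)$ in the gap. The binary codes are also balanced. Each column weight is binomial, so with high probability every server receives a sum of $(\delta+o(1))k$ tasks.

**Corollary 10 (Sparsest MDS Codes with Binary Entries).** *If $R>1/2$ and $n$ is large, there is a $k\times n$ matrix of zeros and ones, with exactly $n-k+1$ ones in each row, all of whose $k\times k$ minors are nonzero. No real MDS generator matrix has fewer nonzero entries.*

*Proof.* Apply Theorem 9 with $d=n-k+1$, so that $\delta=1-R<1/2$. The gap is zero, and (2) gives $f_k=0$. Conversely, a row of weight at most $n-k$ vanishes on some $k$ columns. ∎

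The ensemble $\mathcal R(n,k)$ of [1] is the uniform ensemble conditioned on full rank. The conditioning event has probability $1-o(1)$, whether rank is taken over $\mathbb F_2$ or over $\mathbb R$.

**Theorem 11 (Gap of Dense Binary Random Codes).** *Let $G$ be drawn from $\mathcal R(n,k)$ and decoded over the reals. If $R>1/2$, then $\Delta(G)=0$ with high probability. If $R<1/2$, then*
$$-\frac1n\log\Delta(G)\ \longrightarrow\ h(R)-\tfrac12h(2R)$$
*in probability, and no sequence of 0/1 matrices has a larger exponent.*

*Proof.* It suffices to treat the uniform ensemble. Each column detects a given test vector with probability at least $1/2$. Fix $\varepsilon>0$. With high probability, every test vector of length $k$ is detected by at least $(1/2-\varepsilon)n$ columns. By Lemma 8(a), the fraction of $k$-sets $S$ for which $G_S$ is not spread is then at most
$$2^{o(n)}\beta\big(\lceil(1/2-\varepsilon)n\rceil\big).$$

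If $R>1/2$, this is zero for small $\varepsilon$, and Lemma 8(b) gives $f_k=0$. If $R<1/2$, we obtain
$$f_k\le2^{-nE(R,1/2-\varepsilon)+o(n)}+2^{-2Rn+o(n)} .$$
By (4), $E(R,1/2)=h(R)-h(2R)/2$ is at most $2R$. Let $\varepsilon\to0$, and apply (2) and Proposition 2. ∎

**Remark 2.** Theorem 11 does not conflict with the lower bound $c_1/n$ of [1], which concerns ranks over $\mathbb F_2$. The integral formula for $E$ shows that $E(R,1/2)>R$, so the exponent is strictly better than the one obtained from the total singularity probability.

**Remark 3.** For $\mu=1$, the asymptotically optimal rate computed in [1] is $R^*\approx0.6822$. This lies below the rate $0.773$ needed by the direct union bound. By Corollary 10, for large $n$, a 0/1 code of rate $R^*$ and density about $0.318$ has exactly the execution time of an MDS code.

## VI. Conclusion

Under decoding over the reals, we determined the smallest gap to MDS codes up to a factor $1+o(1)$, at every fixed rate and every fixed density in $(0,1/2)$. Random constant-weight binary codes attain it. Without a density constraint, the best binary codes have zero gap for large $n$ at rates above $1/2$, and gap exponent $h(R)-h(2R)/2$ at rates below $1/2$.

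The results are asymptotic and the codes are random. Explicit constructions, fast decoding, and numerical stability are not addressed here. For binary codes without a density constraint, we also leave open the subexponential factor in the gap for $R<1/2$ and the behavior at $R=1/2$.
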